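# Optimal Robust Gating of Generative Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Cortes, Mohri and Zhong (2026) showed that $p$ frozen generative experts with errors $\epsilon_k$ admit one normalized gate whose risk on every data mixture is at most $\log\sum_k e^{\epsilon_k}$, less an overlap term and a diversity term. We determine the optimal form of this guarantee. Our bound implies theirs on every instance, and it can replace a risk bound of $\log p$ by $\log 3$. The optimal worst-case guarantee is attained, without access to the data, by a gate with $2p$ parameters: a clipped variable-exponent norm of the expert likelihoods. Conversely, once one uninformative bit is appended to the experts, even a gate that knows the sources exactly cannot improve on it in the worst case. We also show that a constant gate matches any monolithic model on all mixtures at once, up to the expert errors. Finally, the price of not knowing a common error level is $\log\log p\pm O(1)$.

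## 1 Introduction

A modular generative model is assembled from experts trained separately, each on its own domain. The domain proportions at test time are unknown, and the training data may remain with their owners. Two questions follow. First, *optimality:* what is the smallest risk that can be guaranteed for all mixtures, given the experts and their errors? Second, *access:* does the gate that achieves it need the data?

The Robust Existence theorem of Cortes, Mohri and Zhong (2026, Theorem 3.3), hereafter CMZ, gives an upper bound for the first question. Their gate solves a game defined by the source distributions. Its risk is bounded through a constant gate, so the bound cannot reflect any benefit of input dependence. We answer both questions by letting the adversary choose the sources as well as the mixture.

**Contributions.** (1) *Optimal Guarantee:* We prove a robust existence theorem that implies that of CMZ, with a matching lower bound against gates that know the sources (Theorem 3.1). (2) *Explicit Gate:* We find the form of the optimal gate and express its value through Rényi divergences (Theorem 3.2). (3) *Comparison with Baselines:* We give sharp comparisons with monolithic models and with constant gates (Theorem 3.4 and Proposition 3.5). (4) *Unknown Errors:* We determine the cost of not knowing the error level, up to an additive constant (Theorem 3.6).

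**Organization.** Section 2 fixes notation and recalls the earlier bound. Section 3 states and interprets the results. The appendices contain complete proofs.

**Related Work.** The framework is that of CMZ, which builds on multiple-source adaptation (Mansour et al., 2008). Clipping to the range of the experts already appears in their solution for a fixed, known mixture. Zemer et al. (2026) use channel capacity for source-free adaptation of predictors under bounded losses.

Our tools come from universal coding. For exact experts, the problem is solved by the redundancy–capacity theorem (Davisson and Leon-Garcia, 1980). For arbitrary data, the minimax regret is that of normalized maximum likelihood (Shtarkov, 1987). Rényi redundancy and power-mean predictors with a single exponent interpolate between the two (Yagli et al., 2017; Bondaschi and Gastpar, 2022). Baer et al. (2011) study coding for one relative entropy ball.

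The closest line of work is misspecified prediction (Feder and Polyanskiy, 2021; Painsky and Feder, 2021; Vituri and Feder, 2026), and our minimax step is a constrained version of the one used there. In those works the predictor is either unrestricted or a Bayes mixture, and it is chosen before the source. Here it must lie between the smallest and the largest expert, which can change the value by almost $\log p$. Our converse also holds for a gate chosen after the sources.

## 2 Setup & Problem Formulation

Let $\pi_1,\dots,\pi_p$ be distributions on a finite set $\mathcal X$, and put $m(x)=\min_k\pi_k(x)$ and $M(x)=\max_k\pi_k(x)$. We discard points with $M(x)=0$. Write $D$ for relative entropy in nats, and $\Delta$ for the simplex on $[p]$. The sources satisfy
$$P_k\in B_k:=\{P: D(P\|\pi_k)\le\epsilon_k\},\qquad \epsilon_{\max}:=\max_k\epsilon_k<\infty .$$
For $\lambda\in\Delta$, let $P_\lambda=\sum_k\lambda_kP_k$ and $\pi_\lambda=\sum_k\lambda_k\pi_k$. We set $0\cdot\infty=0$.

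A gate assigns weights $g(x,\cdot)\in\Delta$ to each $x$. It is *normalized* if $\pi_g(x)=\sum_kg(x,k)\pi_k(x)$ sums to one. The models given by normalized gates are exactly
$$\mathcal Q=\Big\{q:\ m\le q\le M,\ \sum_xq(x)=1\Big\}.$$
Indeed, $q\in\mathcal Q$ is obtained by mixing a largest and a smallest expert at each point. Constant gates give the subset $\mathcal Q_c=\{\pi_w:w\in\Delta\}$.

Let $\mathrm{JSD}^\lambda=\sum_k\lambda_kD(P_k\|P_\lambda)$. We use the compensation identity and the joint convexity of $D$, which give, for every distribution $q$,
$$\sum_k\lambda_kD(P_k\|q)=D(P_\lambda\|q)+\mathrm{JSD}^\lambda,\qquad D(P_\lambda\|\pi_\lambda)\le\lambda\cdot\epsilon. \tag{1}$$
The best worst-case risk of a gate that knows the sources is
$$V=\min_{q\in\mathcal Q}\max_{\lambda\in\Delta}D(P_\lambda\|q)=\min_{q\in\mathcal Q}\max_kD(P_k\|q).$$

**The Earlier Bound.** Put
$$\mathrm{LSE}=\log\sum_ke^{\epsilon_k},\qquad \sigma_k=e^{\epsilon_k-\mathrm{LSE}},\qquad h_k=\mathbb E_{P_k}\log\frac{\pi_\sigma}{\sigma_k\pi_k}\ge0 .$$
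CMZ prove that the linearized game, with payoff $\sum_k\lambda_kD(P_k\|\pi_g)$, has a saddle point $(\lambda^*,g^*)$, and that for all $\lambda\in\Delta$,
$$D(P_\lambda\|\pi_{g^*})\le S-\mathrm{JSD}^\lambda,\qquad S:=\mathrm{LSE}-\sum_k\lambda_k^*h_k. \tag{2}$$

**Information about the Sources.** We describe what is known about $P_k$ by a nonempty compact convex set $\mathcal K_k\subseteq B_k$. If only the error bounds are known, then $\mathcal K_k=B_k$. The bound (2) also uses the overlaps $h_k$, and this information corresponds to
$$O_k=\Big\{P\in B_k:\ \mathbb E_P\log\frac{\pi_\sigma}{\sigma_k\pi_k}\ge h_k\Big\}.$$
Given $\mathcal K=(\mathcal K_k)_k$, define
$$F_k(q)=\epsilon_k+\sup_{P\in\mathcal K_k}\mathbb E_P\log\frac{\pi_k}{q},$$
$$\Phi(\lambda)=\min_{q\in\mathcal Q}\sum_k\lambda_kF_k(q),\qquad U(\mathcal K)=\min_{q\in\mathcal Q}\max_kF_k(q).$$
We write $U$ for $U(B)$. It depends only on the experts and on $\epsilon$, and $U(\mathcal K)\le U$.

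## 3 Theoretical Analysis

### 3.1 Optimal Robust Existence

For $\tau\in(0,1)$, the *padded experts* are $\pi_k\otimes\mathrm{Ber}(\tau)$ on $\mathcal X\times\{0,1\}$. All experts agree on the added bit. Padding therefore changes neither their likelihood ratios nor the laws of those ratios.

**Theorem 3.1 (Optimal Robust Existence).** *Fix the experts, $\epsilon$ and $\mathcal K$.*

*(i) There is a normalized gate $g^\circ$, depending on nothing else, such that for all sources $P_k\in\mathcal K_k$ and all $\lambda\in\Delta$,*
$$D(P_\lambda\|\pi_{g^\circ})\le U(\mathcal K)-\mathrm{JSD}^\lambda .$$

*(ii) For such sources, every saddle point $(\lambda^*,g^*)$ of the linearized game satisfies, for all $\lambda\in\Delta$,*
$$D(P_\lambda\|\pi_{g^*})\le\Phi(\lambda^*)-\mathrm{JSD}^\lambda .$$
*Moreover $\max_\lambda\Phi(\lambda)=U(\mathcal K)$. For $\mathcal K=O$ we have $\Phi(\lambda^*)\le\min\{S,U\}$.*

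*(iii) Let $\tau$ be small enough that $\beta:=(\epsilon_{\max}+\log2)/\log(1/\tau)<1$. For the padded experts there are sources, with errors exactly $\epsilon_k$ and $\mathcal X$-marginals in $\mathcal K_k$, whose value $V_\tau$ satisfies*
$$U(\mathcal K)-\beta\,\big(U(\mathcal K)+\log p\big)+\log(1-\tau)\ \le\ V_\tau\ \le\ U(\mathcal K).$$
*In particular, $V_\tau\to U(\mathcal K)$ as $\tau\to0$.*

*Proof Sketch.* The risk $D(P\|q)$ is convex in $P$. Charging each source its full budget $\epsilon_k$ makes it affine, so one tuple of sources is least favorable against all gates. These sources may leave part of their budget unused. The rest can be spent on the added bit, where no gate can recover it. Appendix A.2 gives the proof.

Part (ii) implies (2). By part (iii), any bound on $V$ that is computed from the experts, $\epsilon$ and $\mathcal K$, and is unchanged by padding, is at least $U(\mathcal K)$. In this sense, full knowledge of the sources does not improve the worst-case guarantee.

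### 3.2 The Form of the Optimal Gate

In the remaining statements, $\mathcal K=B$. For $t\in[0,\infty)^p$ and $\alpha\in[1,\infty]^p$, define
$$N_{t,\alpha}(x)=\inf\Big\{z>0:\ \sum_k\Big(\frac{t_k\pi_k(x)}{z}\Big)^{\alpha_k}\le1\Big\},\qquad q_{t,\alpha}=\min\{M,\max\{m,N_{t,\alpha}\}\}.$$
Here $y^\infty$ means $0$ for $y\le1$ and $\infty$ for $y>1$. Thus $N_{t,\alpha}$ is a Luxemburg norm of the weighted likelihoods. It is their sum when all exponents are $1$, and their maximum when all are $\infty$.

For $1<a<\infty$, let $D_a(\pi\|q)=\frac1{a-1}\log\sum_x\pi^aq^{1-a}$. Put $D_1=D$ and $D_\infty(\pi\|q)=\log\max_x\pi/q$. We read $a\epsilon/(a-1)$ as $\epsilon$ at $a=\infty$. At $a=1$ we read it as $0$ if $\epsilon=0$, and as $\infty$ otherwise.

**Theorem 3.2 (Structure of the Optimal Gate).** *In Theorem 3.1(i) one can take $\pi_{g^\circ}=q_{t,\alpha}$ for some $(t,\alpha)$. Moreover,*
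$$U=\min_{(t,\alpha):\ \sum_xq_{t,\alpha}(x)=1}\ \max_k\Big\{\frac{\alpha_k\,\epsilon_k}{\alpha_k-1}+D_{\alpha_k}(\pi_k\|q_{t,\alpha})\Big\}. \tag{3}$$

The gate has $2p$ parameters, whatever the size of $\mathcal X$. By homogeneity, it depends on $x$ only through the likelihood ratios of the experts. Infinite exponents give a simpler bound.

**Corollary 3.3 (Explicit Capacity Cost).** *Let $v^*$ be the least $v\ge\epsilon_{\max}$ with*
$$\sum_x\max\Big\{m(x),\ \max_ke^{\epsilon_k-v}\pi_k(x)\Big\}\le1 .$$
*Then $\epsilon_{\max}\le U\le v^*\le\mathrm{LSE}$. If $m\equiv0$, then $v^*=\log\sum_x\max_ke^{\epsilon_k}\pi_k(x)$.*

Both results are proved in Appendix A.3. Three regimes, with $p\ge2$, show how the new bound compares with (2).

**Case 1: Experts That Share Their Mistakes.** Let $\mathcal X=\{a,b\}\cup[p]$ and
$$\pi_k=(1-1/p)\,\delta_{y_k}+(1/p)\,\delta_k,$$
where $y_k=a$ for odd $k$ and $y_k=b$ for even $k$. Take $P_k=\delta_k$ and $\epsilon_k=\log p$. Every $h_k$ is zero, so $S=2\log p$. Since $m\equiv0$ and $\sum_xM(x)\le3$, we have $U\le\log(3p)$. On the uniform mixture, (2) bounds the risk by $\log p$, while Theorem 3.1 bounds it by $\log3$. This gap is the largest possible up to $\log3$, because $S\le\epsilon_{\max}+\log p\le U+\log p$ always holds.

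The constraint $q\ge m$ matters. If all $y_k$ equal $a$, every gate has $q(a)=1-1/p$, and $U=2\log p$. Unconstrained normalized maximum likelihood would give at most $\log(2p)$.

**Case 2: Exact but Redundant Experts.** Let $\epsilon=0$, $\pi_1=\delta_a$ and $\pi_2=\dots=\pi_p=\delta_b$. Then $U=\log2$. The optimal model is uniform and is a best response to $\lambda^*$, so $\lambda_1^*=1/2$. Hence $S=\log p-\frac12\log(p-1)\ge\frac12\log p$, and the ratio $S/U$ is unbounded.

**Case 3: Disjoint Experts.** If the experts have disjoint supports, then $F_k(q)\ge\epsilon_k-\log q(\operatorname{supp}\pi_k)$. These masses sum to one, so $U=\mathrm{LSE}$. CMZ prove the lower bound $\mathrm{LSE}$ for constant gates. Theorem 3.1(iii) shows that, in the worst case, it also holds for input-dependent gates.

### 3.3 Comparison with Monolithic and Constant Baselines

The quantity $U$ is determined by the experts. The next theorem gives the corresponding bound in terms of the sources. Put
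$$C_\epsilon=\max_{\lambda\in\Delta}\{\mathrm{JSD}^\lambda+\lambda\cdot\epsilon\}.$$
Since $\mathrm{JSD}^\lambda$ is at most the entropy of $\lambda$, we have $C_\epsilon\le\mathrm{LSE}$.

**Theorem 3.4 (Matching Any Monolithic Model).** *Let $P_k\in B_k$.*

*(i) For every distribution $Q$ there is $w\in\Delta$ such that, simultaneously for all $\lambda\in\Delta$,*
$$D(P_\lambda\|\pi_w)\le D(P_\lambda\|Q)+\lambda\cdot\epsilon .$$

*(ii) We have $C_0\le V\le\min_w\max_kD(P_k\|\pi_w)\le C_\epsilon$.*

*(iii) For any $(P_k)$ and $\epsilon$, there is a sequence of instances with errors exactly $\epsilon_k$, sources converging to $P_k\otimes\delta_0$, and $\liminf V\ge C_\epsilon$.*

By (iii), no bound that depends only on $\epsilon$ and, continuously, on the sources can be smaller than $C_\epsilon$. For $\epsilon=0$, part (i) is the classical completeness of Bayes mixtures; see Ryabko (2016) for a version for arbitrary classes of processes.

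Next let $U_c=\min_{q\in\mathcal Q_c}\max_kF_k(q)$ be the analogue of $U$ for constant gates.

**Proposition 3.5 (The Value of Input Dependence).** *We have*
$$U\le U_c\le U+\min\{\epsilon_{\max},\log p\}\le2U .$$

In Case 1, some constant weight is at most $1/p$, so $U_c\ge2\log p$ while $U\le\log(3p)$. The additive term is therefore sharp up to $\log3$, and the factor $2$ cannot be reduced. Appendix B proves both results.

### 3.4 Unknown Expert Errors

Write $U[\varepsilon]$ for $U$ when every $\epsilon_k$ equals $\varepsilon$.

**Theorem 3.6 (The Price of an Unknown Error Level).**

*(i) For any $p\ge2$ experts there is a normalized gate $g$, depending on the experts alone, such that for all $\varepsilon\ge0$, all sources with errors at most $\varepsilon$, and all $\lambda\in\Delta$,*
$$D(P_\lambda\|\pi_g)\le U[\varepsilon]+1+\log\lceil\log p\rceil-\mathrm{JSD}^\lambda .$$

*(ii) For every $p\ge128$ there are $p$ experts with the following property. For every distribution $q$, there are $\varepsilon$ and sources with errors at most $\varepsilon$ such that*
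$$\max_kD(P_k\|q)\ge U[\varepsilon]+\log\log p-7 .$$

The upper bound uses the standard device of mixing over a grid of complexity levels. The lower bound constructs order $\log p$ error levels whose optimal gates compete for probability mass. The proof is in Appendix C.

## 4 Conclusion

The optimal capacity cost of robust gating is $U$, and a clipped norm of the expert likelihoods attains it without data. Optimality is meant in the worst case and up to padding; on a particular instance, $V$ can be smaller than $U$. Our results concern existence and structure. We do not claim that the $2p$ parameters can be computed efficiently for large sequence models.

## References

- M. Baer, F. Rezaei and C. Charalambous. Minimum redundancy coding for uncertain sources. arXiv:1102.2678, 2011.
- M. Bondaschi and M. Gastpar. Alpha-NML universal predictors. arXiv:2202.12737, 2022.
- C. Cortes, M. Mohri and Y. Zhong. A theoretical framework for modular learning of robust generative models. arXiv:2602.17554, 2026.
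- L. Davisson and A. Leon-Garcia. A source matching approach to finding minimax codes. *IEEE Trans. Inf. Theory* 26, 1980.
- M. Feder and Y. Polyanskiy. Sequential prediction under log-loss and misspecification. arXiv:2102.00050, 2021.
- Y. Mansour, M. Mohri and A. Rostamizadeh. Domain adaptation with multiple sources. *NIPS*, 2008.
- A. Painsky and M. Feder. Robust universal inference. *Entropy* 23, 2021.
- D. Ryabko. Universality of Bayesian mixture predictors. arXiv:1610.08249, 2016.
- Y. Shtarkov. Universal sequential coding of single messages. *Probl. Inf. Transm.* 23, 1987.
- M. Sion. On general minimax theorems. *Pacific J. Math.* 8, 1958.
- S. Vituri and M. Feder. Misspecified universal learning. arXiv:2605.10282, 2026.
- J. Watson and C. Holmes. Approximate models and robust decisions. *Statist. Sci.* 31, 2016.
- S. Yagli, Y. Altuğ and S. Verdú. Minimax Rényi redundancy. arXiv:1701.01103, 2017.
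- N. Zemer, Y. Mansour and S. Fine. Convex information-theoretic formulation for source-free multiple-source domain adaptation. arXiv:2612.35825, 2026.

## A Existence, Optimality and Structure

### A.1 Two Preliminary Lemmas

**Lemma A.1 (Completion).** *If $0\le r\le M$ and $\sum_x\max\{m(x),r(x)\}\le1$, then some $q\in\mathcal Q$ satisfies $q\ge r$.*

*Proof.* Since $\sum_xM(x)\ge1$, the segment from $\max\{m,r\}$ to $M$ contains a function of total mass one. ∎

**Lemma A.2 (Least Favorable Sources).** *Let $\mathcal C$ be $\mathcal Q$ or $\mathcal Q_c$. For $k$ in a nonempty finite set, let $\mathcal K_k$ be a nonempty compact convex set of distributions, and let $c_k:\mathcal X\to\mathbb R$. There are a probability vector $\lambda^\circ$, sources $P_k^\circ\in\mathcal K_k$, a model $q^\circ\in\mathcal C$ and $v\in\mathbb R$ such that*
$$\mathbb E_P[c_k-\log q^\circ]\ \le\ v\ \le\ \sum_j\lambda_j^\circ\,\mathbb E_{P_j^\circ}[c_j-\log q] \tag{4}$$
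*for all $k$, all $P\in\mathcal K_k$ and all $q\in\mathcal C$.*

*Proof.* The joint laws $J(k,x)=\lambda_kP_k(x)$ with $P_k\in\mathcal K_k$ form a compact convex set $\mathcal J$. Let $f(J,q)=\mathbb E_J[c_k(x)-\log q(x)]$.

The uniform mixture $u$ of the experts is strictly positive and lies in $\mathcal C$. For $0<\delta<1$ put $\mathcal C_\delta=(1-\delta)\mathcal C+\delta u\subseteq\mathcal C$. On $\mathcal J\times\mathcal C_\delta$, the function $f$ is continuous, affine in $J$ and convex in $q$. For such a function on compact convex sets, min and max can be exchanged (Sion, 1958). Also,
$$f(J,(1-\delta)q+\delta u)\le f(J,q)-\log(1-\delta). \tag{5}$$
Therefore
$$\inf_{\mathcal C}\sup_{\mathcal J}f\le\min_{\mathcal C_\delta}\max_{\mathcal J}f=\max_{\mathcal J}\min_{\mathcal C_\delta}f\le\sup_{\mathcal J}\inf_{\mathcal C}f-\log(1-\delta).$$
Letting $\delta\to0$ shows that the game has a value $v$. It lies between $\min_{k,x}c_k(x)$ and $\max_Jf(J,u)$, so it is finite.

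The function $\sup_Jf(J,\cdot)$ is lower semicontinuous, so it has a minimizer $q^\circ$. By (5), $\inf_qf(\cdot,q)$ can be taken over strictly positive $q$. It is thus an infimum of continuous functions, and it has a maximizer $J^\circ(k,x)=\lambda_k^\circ P_k^\circ(x)$. This pair satisfies (4). ∎

When a formula for $c_k$ below is $-\infty$ at a point that no member of $\mathcal K_k$ charges, we replace that value by $0$.

### A.2 Proof of Theorem 3.1

For $P\in\mathcal K_k$ and any distribution $q$,
$$D(P\|q)=D(P\|\pi_k)+\mathbb E_P\log\frac{\pi_k}q\le F_k(q). \tag{6}$$
In particular, $U(\mathcal K)\ge0$. Apply Lemma A.2 with $\mathcal C=\mathcal Q$ and $c_k=\epsilon_k+\log\pi_k$, and put
$$A_k(q)=\epsilon_k+\mathbb E_{P_k^\circ}\log\frac{\pi_k}q\le F_k(q).$$
By (4), for all $q\in\mathcal Q$,
$$\max_kF_k(q^\circ)\le v\le\sum_k\lambda_k^\circ A_k(q)\le\sum_k\lambda_k^\circ F_k(q)\le\max_kF_k(q). \tag{7}$$
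Hence $v=U(\mathcal K)=\Phi(\lambda^\circ)$. Every $\lambda$ has $\Phi(\lambda)\le U(\mathcal K)$, so $\max_\lambda\Phi(\lambda)=U(\mathcal K)$.

**Part (i).** Choose $g^\circ$ with $\pi_{g^\circ}=q^\circ$. By (6) and (7), $D(P_k\|q^\circ)\le U(\mathcal K)$ for all $k$. Average with weights $\lambda$ and apply (1).

**Part (ii).** By (1), the saddle point property and (6),
$$D(P_\lambda\|\pi_{g^*})+\mathrm{JSD}^\lambda\le\min_{q\in\mathcal Q}\sum_k\lambda_k^*D(P_k\|q)\le\Phi(\lambda^*).$$
For $\mathcal K=O$ we have $P_k\in O_k$ and
$$F_k(\pi_\sigma)\le\epsilon_k-\log\sigma_k-h_k=\mathrm{LSE}-h_k .$$
Thus $\Phi(\lambda^*)\le S$. Also $\Phi(\lambda^*)\le U(O)\le U$.

**Part (iii).** Let $d_k=\epsilon_k-D(P_k^\circ\|\pi_k)\in[0,\epsilon_{\max}]$. The function $b\mapsto D(\mathrm{Ber}(b)\|\mathrm{Ber}(\tau))$ is continuous. It equals $0$ at $b=\tau$ and $\log(1/\tau)>\epsilon_{\max}$ at $b=1$. Choose $b_k\in[\tau,1)$ at which it equals $d_k$. The function is at least $b\log(1/\tau)-\log2$, so $b_k\le\beta$.

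Set $P_k^\tau=P_k^\circ\otimes\mathrm{Ber}(b_k)$. Its error against the $k$th padded expert is exactly $\epsilon_k$. The model $q^\circ\otimes\mathrm{Ber}(\tau)$ is gated, and its risk on $P_k^\tau$ is $A_k(q^\circ)\le U(\mathcal K)$. This proves the upper bound.

Now let $q$ be any normalized gated model for the padded experts. Then
$$(1-\tau)m\le q(\cdot,0)\le(1-\tau)M,\qquad \tau m\le q(\cdot,1)\le\tau M .$$
Its marginal $\bar q=q(\cdot,0)+q(\cdot,1)$ therefore lies in $\mathcal Q$. By (7), some $k$ has $A_k(\bar q)\ge U(\mathcal K)$. Using $q(\cdot,0)\le\bar q$ and $q(\cdot,1)\le\tau M$, we get
$$\begin{aligned}
D(P_k^\tau\|q)&=\epsilon_k+(1-b_k)\,\mathbb E_{P_k^\circ}\log\frac{(1-\tau)\pi_k}{q(\cdot,0)}+b_k\,\mathbb E_{P_k^\circ}\log\frac{\tau\pi_k}{q(\cdot,1)}\\
&\ge(1-b_k)A_k(\bar q)+\log(1-\tau)+b_k\Big(\epsilon_k+\mathbb E_{P_k^\circ}\log\frac{\pi_k}M\Big).
\end{aligned}$$
The last bracket is at least $\mathbb E_{P_k^\circ}\log(P_k^\circ/M)$. By Jensen's inequality, this is at least $-\log\sum_xM(x)\ge-\log p$. Since $b_k\le\beta$ and $U(\mathcal K)\ge0$, the lower bound follows. ∎

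*Remark on supports.* CMZ take $\mathcal X$ to be the union of the source supports, which is a special case of our setting. For $\mathcal K=B$, our lower bounds and examples persist under that convention, up to an arbitrarily small loss. Replace each source by $(1-\theta)$ times itself plus $\theta$ times its expert. The new sources respect the error bounds and cover the alphabet. As $\theta\to0$ the overlaps converge, and the risks and $V$ are lower semicontinuous in the sources.

### A.3 Proofs of Theorem 3.2 and Corollary 3.3

The next lemma is the usual exponential tilting argument for a relative entropy ball (see Watson and Holmes, 2016). We include the proof because we need the boundary cases.

**Lemma A.3 (Tilting).** *Let $\mathcal K_k=B_k$. For every distribution $q$ and every $a\in[1,\infty]$,*
$$F_k(q)\le\frac{a\,\epsilon_k}{a-1}+D_a(\pi_k\|q). \tag{8}$$
*Suppose $q>0$. Let $\rho_k=\pi_k/q$, and let $T_k$ be the set where $\rho_k$ is maximal. Then equality holds in (8) for some $a=\alpha_k$ with the following property.*

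- *If $\alpha_k<\infty$, the only maximizer in $F_k(q)$ is $\pi_k\rho_k^{\alpha_k-1}/Z_k$, where $Z_k$ is the normalizing constant.*
- *If $\alpha_k=\infty$, every maximizer is supported on $T_k$.*

*Proof.* Drop the index $k$. If $q$ vanishes somewhere on $\operatorname{supp}\pi$, the right side of (8) is infinite, so assume it does not. The cases $a=1$ and $a=\infty$ of (8) are immediate.

For $s\ge0$ put $Z(s)=\sum_x\pi\rho^s$ and $P^{(s)}=\pi\rho^s/Z(s)$ on $\operatorname{supp}\pi$. For $s>0$ and $P\in B$,
$$s\,\mathbb E_P\log\rho=D(P\|\pi)-D(P\|P^{(s)})+s\,D_{1+s}(\pi\|q). \tag{9}$$
This gives (8) with $a=1+s$.

For the equality, there are three cases.

- If $\epsilon=0$, then $B=\{\pi\}$, and we take $\alpha=1$.
- Suppose $0<\epsilon<-\log\pi(T)$. The map $s\mapsto D(P^{(s)}\|\pi)$ is continuous, vanishes at $0$, and tends to $-\log\pi(T)$. It therefore equals $\epsilon$ at some $s>0$. By (9), $P^{(s)}$ is the only maximizer, and we take $\alpha=1+s$.
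- Otherwise $\pi(\cdot\mid T)\in B$. The supremum of $\mathbb E_P\log\rho$ is then $\log\max\rho$, and it is attained only by distributions on $T$. We take $\alpha=\infty$. ∎

**Proof of Theorem 3.2.** Take $(\lambda^\circ,P^\circ,q^\circ)$ from Appendix A.2. Since $\pi_k\in B_k$,
$$\epsilon_k+D(\pi_k\|q^\circ)\le F_k(q^\circ)\le U<\infty\qquad\text{for all }k. \tag{10}$$
Hence $q^\circ>0$. Let $\alpha_k,\rho_k,T_k,Z_k$ be given by Lemma A.3 at $q^\circ$. It suffices to find $t$ with $q^\circ=q_{t,\alpha}$. Indeed, (8) then shows that $U$ is at most the right side of (3), and the equality case shows that this pair attains $U$.

At $q=q^\circ$, all inequalities in (7) are equalities. This has two consequences. First, $P_k^\circ$ is a maximizer in $F_k(q^\circ)$ whenever $\lambda_k^\circ>0$. Second, $q^\circ$ maximizes $\sum_x\nu(x)\log q(x)$ over $\mathcal Q$, where $\nu=\sum_k\lambda_k^\circ P_k^\circ$. The constraints are linear, so the Karush–Kuhn–Tucker conditions give $\mu\in\mathbb R$ with
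$$\frac{\nu(x)}{q^\circ(x)}\le\mu\ \text{ if }q^\circ(x)<M(x),\qquad\frac{\nu(x)}{q^\circ(x)}\ge\mu\ \text{ if }q^\circ(x)>m(x). \tag{11}$$

*The case $\mu\le0$.* Here $q^\circ=M$ on $\operatorname{supp}\nu$, so $U=\sum_k\lambda_k^\circ A_k(q^\circ)\le\epsilon_{\max}$. Choose $j$ with $\epsilon_j=\epsilon_{\max}$. Then (10) forces $q^\circ=\pi_j$, and we take $t$ to be the $j$th unit vector.

*The case $\mu>0$.* Split the indices with $\lambda_k^\circ>0$ into $I$, where $\alpha_k<\infty$, and $I_\infty$, where $\alpha_k=\infty$. Define
$$t_k=\Big(\frac{\lambda_k^\circ}{\mu Z_k}\Big)^{1/\alpha_k}\ \ (k\in I),\qquad t_k=\frac1{\max_x\rho_k(x)}\ \ (k\in I_\infty),$$
and $t_k=0$ for all other $k$. For $k\in I$, Lemma A.3 gives
$$(t_k\rho_k)^{\alpha_k}=\frac{\lambda_k^\circ P_k^\circ}{\mu\,q^\circ}. \tag{12}$$
Fix $x$, and let $\psi(z)=\sum_k(t_k\pi_k(x)/z)^{\alpha_k}$.

Suppose $q^\circ(x)<M(x)$. At $z=q^\circ(x)$ the terms with $k\in I_\infty$ vanish, because $t_k\rho_k\le1$. By (11) and (12), the remaining terms sum to at most $1$. Thus $N_{t,\alpha}(x)\le q^\circ(x)$.

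Suppose $q^\circ(x)>m(x)$. If $x\in T_k$ for some $k\in I_\infty$, then $\psi(z)=\infty$ for all $z<q^\circ(x)$. If not, only indices in $I$ contribute to $\nu(x)$. By (11) and (12), their terms in $\psi(q^\circ(x))$ sum to at least $1$, so $\psi(z)>1$ for all $z<q^\circ(x)$. In both cases $N_{t,\alpha}(x)\ge q^\circ(x)$.

These two implications show that clipping $N_{t,\alpha}(x)$ to $[m(x),M(x)]$ gives $q^\circ(x)$. ∎

*Remark.* If $\alpha_k<\infty$ whenever $\lambda_k^\circ>0$, those sources have error exactly $\epsilon_k$. Then (7) gives $V=U$ for the sources $P_k^\circ$ on the original alphabet, and no padding is needed.

**Proof of Corollary 3.3.** The bound $U\ge\epsilon_{\max}$ follows from (10). The value $v=\mathrm{LSE}$ is admissible, because $m$ and every $\sigma_k\pi_k$ are at most $\pi_\sigma$. By continuity, $v^*$ exists and $v^*\le\mathrm{LSE}$.

Since $v^*\ge\epsilon_{\max}$, the function $r=\max_ke^{\epsilon_k-v^*}\pi_k$ is at most $M$. Lemma A.1 gives $q\in\mathcal Q$ with $q\ge r$. Then $\log(\pi_k/q)\le v^*-\epsilon_k$, so $F_k(q)\le v^*$ for all $k$. When $m\equiv0$, solving the defining inequality gives the stated formula, whose value is at least $\epsilon_{\max}$. ∎

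## B Comparison with Baselines

### B.1 Proof of Theorem 3.4

**Part (i).** We find $w$ such that
$$D(P_k\|\pi_w)\le D(P_k\|Q)+\epsilon_k\qquad\text{for all }k. \tag{13}$$
Averaging (13) and subtracting $\mathrm{JSD}^\lambda$ then proves the claim.

Only indices with $D(P_k\|Q)<\infty$ matter, and we may assume there is one. Apply Lemma A.2 to these indices, with $\mathcal C=\mathcal Q_c$, $\mathcal K_k=\{P_k\}$ and $c_k=\log P_k-D(P_k\|Q)-\epsilon_k$. Taking $q=\pi_{\lambda^\circ}$ in (4) and using (1) gives
$$v\le D(P_{\lambda^\circ}\|\pi_{\lambda^\circ})-D(P_{\lambda^\circ}\|Q)-\lambda^\circ\cdot\epsilon\le0 .$$
The left inequality in (4) now gives (13), with $\pi_w=q^\circ$.

**Part (ii).** By (1), $\max_kD(P_k\|q)\ge\mathrm{JSD}^\lambda$ for all $q$ and $\lambda$, so $V\ge C_0$. The middle inequality holds because $\mathcal Q_c\subseteq\mathcal Q$. For the last one, apply Lemma A.2 with $\mathcal C=\mathcal Q_c$, $\mathcal K_k=\{P_k\}$ and $c_k=\log P_k$. Then
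$$\max_kD(P_k\|q^\circ)\le v\le\mathrm{JSD}^{\lambda^\circ}+D(P_{\lambda^\circ}\|\pi_{\lambda^\circ})\le C_\epsilon .$$

**Part (iii).** Take the $P_k$ themselves as experts, with the given budgets $\epsilon_k$ and with $\mathcal K_k=\{P_k\}$. Then $F_k(q)=\epsilon_k+D(P_k\|q)$, so (1) gives $U(\mathcal K)\ge C_\epsilon$. The sources constructed for Theorem 3.1(iii) are $P_k\otimes\mathrm{Ber}(b_k)$, with errors exactly $\epsilon_k$. As $\tau\to0$, we have $b_k\to0$ and $V_\tau\to U(\mathcal K)$. ∎

### B.2 Proof of Proposition 3.5

We have $U\le U_c$ because $\mathcal Q_c\subseteq\mathcal Q$. The uniform mixture of the experts is at least $M/p$, hence at least $q/p$ for every $q\in\mathcal Q$. This gives $U_c\le U+\log p$.

Next apply Lemma A.2 with $\mathcal C=\mathcal Q_c$, $\mathcal K_k=B_k$ and $c_k=\epsilon_k+\log\pi_k$. Define $A_k$ as in Appendix A.2 from the resulting sources. As in (7), $v=U_c$. By (1), there is a constant $\kappa$ such that, for every distribution $q$,
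$$\sum_k\lambda_k^\circ A_k(q)=\kappa+D(P^\circ_{\lambda^\circ}\|q).$$
Taking $q=\pi_{\lambda^\circ}$ gives $U_c\le\kappa+\epsilon_{\max}$. For every $q\in\mathcal Q$, we have $\max_kF_k(q)\ge\sum_k\lambda_k^\circ A_k(q)\ge\kappa$, so $U\ge\kappa$. Therefore $U_c\le U+\epsilon_{\max}$. Finally, $\epsilon_{\max}\le U$ by Corollary 3.3. ∎

## C Unknown Expert Errors: Proof of Theorem 3.6

Define
$$G(q,\varepsilon)=\max_k\ \sup_{P:\,D(P\|\pi_k)\le\varepsilon}\mathbb E_P\log\frac{\pi_k}q,\qquad R(\varepsilon)=\min_{q\in\mathcal Q}G(q,\varepsilon)=U[\varepsilon]-\varepsilon .$$
The function $G$ is nondecreasing in $\varepsilon$ and lower semicontinuous in $q$. By Corollary 3.3, $0\le R\le\log p$.

### C.1 Upper Bound

Let $L=\lceil\log p\rceil$ and fix $j\in[L]$. Consider the sets $\{q\in\mathcal Q:G(q,\varepsilon)\le j\}$, as $\varepsilon$ ranges over the values with $R(\varepsilon)\le j$. They are nonempty, compact and nested, so they share a point $q_j$. If there is no such $\varepsilon$, choose any $q_j\in\mathcal Q$.

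Put $q=\frac1L\sum_jq_j\in\mathcal Q$. Given $\varepsilon$, let $j=\max\{1,\lceil R(\varepsilon)\rceil\}$, so that $j\le L$ and $j\le R(\varepsilon)+1$. Since $q\ge q_j/L$, every source with error at most $\varepsilon$ satisfies
$$D(P_k\|q)\le\varepsilon+G(q_j,\varepsilon)+\log L\le U[\varepsilon]+1+\log L .$$
Averaging and applying (1) proves (i).

### C.2 Lower Bound

Until the last step, logarithms and divergences in this subsection are in base two.

**The experts.** Let $L=\lfloor(\log_2p-1)/6\rfloor\ge1$. For $i\in\{L+1,\dots,2L\}$, put $r_i=2L+i$ and $n_i=2^{\,i+r_i}$. Group $i$ consists of $n_i$ experts of the form
$$(1-2^{-i})\,\delta_a+2^{-i}\,\delta_x,$$
each with its own private point $x$. The groups contain fewer than $2^{6L+1}\le p$ experts in total. All remaining experts equal $\delta_b$. There is at least one of them, so $m\equiv0$.

**The value when the error is known.** Fix a group index $j$ and let $\varepsilon=j$. Assign mass $1/4$ to each of $a$ and $b$, and mass $2^{-|i-j|-3}/n_i$ to each private point of group $i$. These masses are at most $M$ pointwise, and they sum to at most $1/2+3/8$. By Lemma A.1, some $q'\in\mathcal Q$ dominates them.

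The experts $\delta_b$ contribute at most $2$ to $G(q',j)$. Let $\pi$ be an expert of group $i$, and let $P$ satisfy $D(P\|\pi)\le j$. If $P$ gives mass $y$ to the private point of $\pi$, then
$$\mathbb E_P\log_2\frac\pi{q'}\le3+y\,(r_i+|i-j|).$$
If $i\le j$, then $r_i+|i-j|=r_j$, and the right side is at most $r_j+3$.

If $i=j+d$ with $d>0$, then $r_i+|i-j|=r_j+2d$. Also $j\ge D(P\|\pi)\ge yi-1$, so $y\le(j+1)/(j+d)$. Since $2\le r_j/j\le3$,
$$y\,(r_j+2d)\le(j+1)\,\frac{r_j+2d}{j+d}\le(j+1)\,\frac{r_j}j\le r_j+3 .$$
Thus $G(q',j)\le r_j+6$, and so $U[j]\le j+r_j+6$.

**The loss when the error is unknown.** Let $q$ be any distribution. The private points of some group $j$ have total mass at most $1/L$ under $q$. One of them, $x$, therefore has $q(x)\le1/(Ln_j)$. Give its expert the source $\delta_x$, whose error is $j$, and let every other source equal its expert. Then
$$D(\delta_x\|q)\ge j+r_j+\log_2L\ge U[j]+\log_2L-6 .$$

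In nats, the excess is at least $\log(L/64)$. Since $\log_2p<6L+7\le13L$, this is at least
$$\log\log p-\log(832\log2)\ge\log\log p-7 .$$
This proves (ii). ∎
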